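\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Recovery Guarantee for Causal Learning from Time Series: \\ A Conditioning Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights of a causal graph over binary time series can be estimated by solving a monotone variational inequality (VI). Wei and Xie bounded the error of this estimator by a martingale tail inequality in each coordinate, a union bound and a comparison of norms. We replace these steps by a mean squared error calculation, carried out conditionally on the event that the estimator fails. The proof has no parameter to optimize, and the only inequalities it quotes are those of Cauchy--Schwarz and Jensen. It gives their theorem with the stated constant. It also improves their factor $\sqrt{d\log(2d/\varepsilon)}$ to $\sqrt{d/2+\log(1/\varepsilon)}$, where $d$ is the dimension and $\varepsilon$ is the failure probability.
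\end{abstract}

\section{Introduction}\label{sec:intro}

Causal discovery from event data asks which types of events trigger which others. \citet{wei2023} describe these effects by a generalized linear model (GLM), estimate its coefficients through a monotone variational inequality, and use the estimate to build a regularizer that favors acyclic graphs. Their main theorem states that, with probability at least $1-\varepsilon$, the unregularized estimator has $\ell_2$ error at most
\[
\frac{1}{m_g\lambda_1}\sqrt{\frac{d\log(2d/\varepsilon)}{T}}.
\]
Here $T$ is the time horizon, $d$ is the number of parameters per node, $m_g$ is a lower bound on the slope of the link, and $\lambda_1$ is the least eigenvalue of the empirical Gram matrix.

Although the statement is Euclidean, its proof passes through coordinates. One bounds the tail of each entry of the empirical vector field at the true parameter, takes a union bound, and converts from $\ell_\infty$ to $\ell_2$. The result is then transferred to the estimator, using strong monotonicity and the equivalence of weak and strong solutions. A bound in mean square would be easier, since martingale increments are orthogonal. However, Chebyshev's inequality would then give $1/\varepsilon$ where $\log(1/\varepsilon)$ is needed.

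In this work, we show that the mean square calculation suffices if it is done \emph{conditionally on failure}. After conditioning on an event $A$, the data are still a binary process, so orthogonality still applies. Only the one-step probabilities move, and the sum of their squared changes is at most $\frac12\log(1/\PP(A))$ on average. Hence the error can be large throughout $A$ only if $A$ is exponentially unlikely.

\paragraph{\it Literature.}
VI estimation of GLMs is due to \citet{juditsky2019}. The coordinatewise proof appears in \citet{juditsky2020} for Bernoulli processes with a linear link; \citet{wei2023} carried it over to non-linear links, and \citet{juditsky2023} to more general responses. For independent samples, \citet{zhu2025} obtained a bound of the same form under a weaker monotonicity condition. The union bound can be avoided by quoting an inequality for vector-valued martingales \citep{pinelis1994,juskevicius2026}, which moves the work into that inequality. Another line of work uses self-normalized martingales, through the method of mixtures \citep{abbasi2011} or regret bounds \citep{clerico2025,chen2026}. Those tools also give additive dependence on $d$ and $\log(1/\varepsilon)$, so our contribution is the proof and not the rate.

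The idea of conditioning on an event and paying for it in relative entropy is classical. It is found in \citet{csiszar1984} and, together with Pinsker's inequality, it is the method of \citet{marton1986,marton1996} for concentration of measure. This is the closest source of our argument. The split into a martingale and a drift is a discrete analogue of F\"ollmer's drift, as used by \citet{lehec2013}. See also \citet{tyagi2018} for conditioning in strong converses, \citet{bibaut2021} for tail bounds obtained from expectations given the failure event, and \citet{balsubramani2026} for entropic derivations of martingale inequalities. We apply these ideas directly to the VI, which we test along a segment as in \citet{minty1962}.

\section{Background}\label{sec:background}

\subsection{Problem set-up}

We use the model of \citet{wei2023}. There are $d_1$ time series $y_t^{(i)}\in\{0,1\}$ with memory depth $\tau\ge1$. The values at times $1-\tau,\dots,0$ are given, and those at times $1,\dots,T$ are observed. Let $\HH_t$ be the history of all series up to time $t$, let $d=1+\tau d_1$, and put
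\[
w_t=\big(1,y_{t-1}^{(1)},\dots,y_{t-\tau}^{(1)},\dots,y_{t-1}^{(d_1)},\dots,y_{t-\tau}^{(d_1)}\big)^\T\in\{0,1\}^d .
\]
For a link function $g$ and unknown parameters $\theta_i^\star\in\RR^d$, the model is
\begin{equation}\label{eq:model}
\PP\big(y_t^{(i)}=1\mid\HH_{t-1}\big)=g(w_t^\T\theta_i^\star).
\end{equation}
The series need not be conditionally independent. We take the sample space to be the finite set of trajectories of positive probability, so no question of measurability or integrability arises.

Let $\lambda_1$ be the least eigenvalue of $\mathbb{W}_{1:T}=\sum_{t=1}^T w_tw_t^\T/T$. Because $w_t$ is binary and the first diagonal entry of $\mathbb{W}_{1:T}$ is one,
\[
\norm{w_t}_2^2\le d,\qquad \lambda_1\le1 .
\]

\subsection{Estimation with Variational Inequality}

Let $\Theta\subset\RR^d$ be a convex set that contains the true parameters. It may depend on the data. The VI estimator for node $i$ is a \emph{weak solution} $\hat\theta_i\in\Theta$, meaning that
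\begin{equation}\label{eq:VI}
\big\langle F_T^{(i)}(\theta),\theta-\hat\theta_i\big\rangle\ge0\quad\text{for all }\theta\in\Theta,
\end{equation}
where the empirical vector field is
\[
F_T^{(i)}(\theta)=\frac1T\sum_{t=1}^T w_t\big(g(w_t^\T\theta)-y_t^{(i)}\big).
\]
\citet{wei2023} also take $\Theta$ compact, which ensures that a solution exists. Our bound holds for every solution and does not use compactness.

\section{Proposed Method}\label{sec:method}

Fix a node $i$ and abbreviate $y_t=y_t^{(i)}$ and $p_t=g(w_t^\T\theta_i^\star)$. Let $A$ be an event of positive probability, which may depend on the whole trajectory, and write $\EE_A=\EE[\,\cdot\mid A]$. An observer who knows that $A$ will occur predicts $y_t$ by
\[
q_t=\PP(y_t=1\mid\HH_{t-1},A).
\]
On histories incompatible with $A$ we set $q_t=p_t$. Thus $q_t$, like $p_t$ and $w_t$, is a function of $\HH_{t-1}$. We split the residual as $y_t-p_t=(y_t-q_t)+(q_t-p_t)$ and measure the two parts by
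\begin{equation}\label{eq:split}
N=\sum_{t=1}^T(y_t-q_t)\,w_t,\qquad D=\bigg(\sum_{t=1}^T(q_t-p_t)^2\bigg)^{1/2}.
\end{equation}

\begin{remark}[Interpretation of the split]
The vector $N$ is the noise that remains once $A$ is known. Its mean square has a bound that does not depend on $A$, and it contributes the term $d/2$ below. The scalar $D$ is the drift caused by knowing $A$. Its mean square has a bound that does not depend on $d$, and it contributes the term $\log(1/\varepsilon)$.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We need one condition on the link.

\begin{assumption}\label{assumption:link}
The function $g$ is differentiable, with $g'\ge m_g>0$, on an interval that contains $w_t^\T\theta$ for all $t\in\{1,\dots,T\}$ and $\theta\in\Theta$.
\end{assumption}

This is part of Assumption~1 of \citet{wei2023}, whose upper bound on the derivative we do not need. They write $|g'|\ge m_g$, but they take $g$ to be monotone in the sense that makes the vector field monotone, that is, nondecreasing. Appendix~\ref{appendix:eg} shows that the theorem requires this reading.

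\begin{theorem}\label{thm:main}
Let Assumption~\ref{assumption:link} hold, and fix $i\in\{1,\dots,d_1\}$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, every solution of \eqref{eq:VI} satisfies
\begin{equation}\label{eq:main}
\norm{\hat\theta_i-\theta_i^\star}_2\le\frac{1}{m_g\lambda_1}\sqrt{\frac{d/2+\log(1/\varepsilon)}{T}},
\end{equation}
where the right side is $+\infty$ if $\lambda_1=0$.
\end{theorem}

The full proof is in Appendix~\ref{appendix:proof}. Since $1/2<\log2$ and $1\le d_1\le d$,
\[
d/2+\log(1/\varepsilon)\ \le\ d/2+\log(d_1/\varepsilon)\ \le\ d\log(2d/\varepsilon).
\]
Theorem~\ref{thm:main} therefore contains Theorem~1 of \citet{wei2023}. Applied to each node with $\varepsilon/d_1$, it even gives their bound for all nodes simultaneously.

\begin{remark}[Comparison with the coordinatewise proof]
The earlier proof is brief once the Azuma--Hoeffding inequality and the equivalence of weak and strong solutions are quoted. Ours quotes neither, and it has no Chernoff optimization, union bound or change of norm. Its probabilistic content is one variance computation and one use of Jensen's inequality. The binary Pinsker inequality, proved in one line below, takes the place of Hoeffding's lemma.

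The constant also needs no separate care. The tail bound $2e^{-Tu^2/2}$ displayed in \citet[Appendix~A]{wei2023} gives their theorem only up to a factor $\sqrt2$. To remove that factor along their route, one needs Hoeffding's sharper form for increments whose conditional range has length at most one.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The recovery guarantee for the VI estimator follows from its mean squared error given failure. The argument treats the dimension and the confidence level in separate terms, which is why it also gives a sharper bound. Like the original theorem, the result concerns the unregularized estimator and is stated in terms of the observed eigenvalue $\lambda_1$.

\appendix

\section{Technical Details}\label{appendix:proof}

We first bound the noise and the drift defined in \eqref{eq:split}. The second bound is Marton's entropy estimate, specialized to binary data.

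\begin{proposition}\label{prop:moments}
For every event $A$ of positive probability,
\[
\EE_A\norm{N}_2^2\le\frac{dT}{4},\qquad \EE_A D^2\le\frac12\log\frac1{\PP(A)}.
\]
\end{proposition}

\begin{proof}
Under $\PP(\,\cdot\mid A)$ the summands of $N$ are martingale differences, hence orthogonal. So $\EE_A\norm{N}_2^2=\sum_t\EE_A\big[q_t(1-q_t)\norm{w_t}_2^2\big]\le dT/4$.

Next, let $Z_t=q_t/p_t$ if $y_t=1$ and $Z_t=(1-q_t)/(1-p_t)$ if $y_t=0$. Every trajectory has positive probability, so $Z_t$ is finite, and it is positive on $A$. Since $\EE[Z_t\mid\HH_{t-1}]\le q_t+(1-q_t)=1$, the product $Z=Z_1\cdots Z_T$ satisfies $\PP(A)\,\EE_AZ\le\EE Z\le1$. By Jensen's inequality,
\[
\log\frac1{\PP(A)}\ \ge\ \EE_A\log Z\ =\ \sum_{t=1}^T\EE_A\bigg[q_t\log\frac{q_t}{p_t}+(1-q_t)\log\frac{1-q_t}{1-p_t}\bigg],
\]
where terms with coefficient zero are zero. Because $x(1-x)\le1/4$, the bracket is
\[
\int_{p_t}^{q_t}\frac{q_t-x}{x(1-x)}\,dx\ \ge\ 2(q_t-p_t)^2 .
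\]
(If $p_t\in\{0,1\}$, then $q_t=p_t$ and both sides vanish.)
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the event that some solution violates \eqref{eq:main}. We may assume $\PP(A)>0$. On each trajectory in $A$ choose such a solution, and put
\[
\delta=\hat\theta_i-\theta_i^\star,\qquad R=\bigg(\sum_{t=1}^T(w_t^\T\delta)^2\bigg)^{1/2}\ \ge\ \sqrt{T\lambda_1}\,\norm{\delta}_2\ >\ 0 .
\]
For $0<s<1$, test \eqref{eq:VI} at $\theta=\theta_i^\star+s\delta\in\Theta$. Since $\theta-\hat\theta_i=-(1-s)\delta$ and $g'\ge m_g$,
\[
0\ \ge\ \sum_{t=1}^T\big(g(w_t^\T\theta_i^\star+s\,w_t^\T\delta)-y_t\big)\,w_t^\T\delta\ \ge\ s\,m_gR^2-\sum_{t=1}^T(y_t-p_t)\,w_t^\T\delta .
\]
Let $s\to1$, split the residual at $q_t$, and apply Cauchy--Schwarz to each part:
\[
m_gR^2\ \le\ N^\T\delta+\sum_{t=1}^T(q_t-p_t)\,w_t^\T\delta\ \le\ \bigg(\frac{\norm{N}_2}{\sqrt{T\lambda_1}}+D\bigg)R .
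\]
Cancel $R$ and square. As \eqref{eq:main} fails and $\lambda_1\le1$, everywhere on $A$ we have
\[
\frac d2+\log\frac1\varepsilon\ <\ m_g^2\lambda_1^2\,T\norm{\delta}_2^2\ \le\ \lambda_1m_g^2R^2\ \le\ \frac{2\norm{N}_2^2}{T}+2D^2 .
\]
By Proposition~\ref{prop:moments}, the mean of the right side given $A$ is at most $d/2+\log(1/\PP(A))$. Hence $\PP(A)<\varepsilon$.
\end{proof}

\section{A Special Example}\label{appendix:eg}

This appendix is not used in the proof. Let all observations be independent fair bits. This is model \eqref{eq:model} with $\theta_i^\star=(1/2,0,\dots,0)^\T$, for either of the links $g(x)=x$ and $g(x)=1-x$.

\subsection{Increasing link}

The earlier proof bounds the error by $\norm{F_T^{(i)}(\theta_i^\star)}_2/(m_g\lambda_1)$. No tail inequality for this norm can give \eqref{eq:main}. To see this, let $\mathbf 1$ be the all-ones vector, so that
\[
\sqrt T\,\norm{F_T^{(i)}(\theta_i^\star)}_2\ \ge\ \frac1{\sqrt{dT}}\,\bigg|\sum_{t=1}^T\big(y_t-\tfrac12\big)\,\mathbf 1^\T w_t\bigg| .
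\]
For $t>\tau$ the summands are bounded, centered, stationary, $\tau$-dependent and uncorrelated, with variance $\EE(\mathbf 1^\T w_t)^2/4\ge d^2/16$. By the central limit theorem for such sequences, for $x>0$ and a standard normal variable $G$,
\[
\liminf_{T\to\infty}\PP\Big(\sqrt T\,\norm{F_T^{(i)}(\theta_i^\star)}_2>x\sqrt d/4\Big)\ \ge\ \PP(|G|>x).
\]
So the product $d\log(1/\varepsilon)$ is unavoidable on that route. Our proof avoids it by applying Cauchy--Schwarz to the drift over time instead of over coordinates.

\subsection{Decreasing link}

Take $g(x)=1-x$, $d_1=\tau=1$ and $\Theta=[0,1/2]\times\{0\}$, and let $\bar y=\sum_{t=1}^Ty_t/T$. For $\theta=(\nu,0)^\T$ we have $\langle F_T^{(1)}(\theta),\theta\rangle=(1-\nu-\bar y)\nu$. Thus $\hat\theta_1=0$ solves \eqref{eq:VI} whenever $\bar y\le1/2$, which has probability at least $1/2$. Its error is $1/2$ for every $T$, while $\lambda_1$ converges almost surely to a positive constant. Hence $|g'|\ge m_g$ alone gives no recovery guarantee for \eqref{eq:VI}. For a decreasing link the monotone field is $-F_T^{(i)}$. Our proof covers the VI for that field, with $1-y_t$ and $1-g$ in place of $y_t$ and $g$ and with $w_t$ unchanged.

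\end{document}
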